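# Simultaneous Credible Bands for Generalized Spline Regression: A Supremum-Norm Bernstein–von Mises Theorem with Design-Free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

With binary or count responses, simultaneous bands for a spline curve are computed either from a non-Gaussian posterior or from a Gaussian working mixed model. We bound the difference between the two. The log-likelihoods satisfy $|\ell'''|\le-\ell''$ and the smoothing parameter is given. The prior is that of a smoothing spline, or of a penalized spline with sufficiently dense quasi-uniform knots. Let $\bar s$ be the largest standard error at a design point. If $\bar s^2\log n$ is small, the posterior can be coupled with its Laplace approximation so that, with high probability, the two curves differ everywhere by at most $C\bar s\log n$ standard errors. The constant depends on neither the design nor the data. For equidistant designs with information weights of order one, this error vanishes when the degrees of freedom are $o(n/\log^2n)$, whereas total variation bounds require $o(\sqrt n)$. In canonical exponential families with small $\bar s$, we deduce finite-sample coverage over Hölder balls after an additive correction of the critical value. For equidistant logistic and Poisson regression with the prior scale in a stated range, no correction is needed asymptotically and the minimax width is attainable.

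*Key words and phrases.* Bernstein–von Mises theorem; Confidence band; Generalized linear mixed model; Laplace approximation; Penalized splines.

## 1 Introduction

Krivobokova, Kneib and Claeskens (2010), henceforth KKC, compared simultaneous bands for penalized splines. One is obtained from the mixed model by the volume of tube formula. A second, due to Crainiceanu et al. (2007), uses posterior means and standard deviations. A third, which KKC introduced, rescales pointwise posterior quantiles and was intended for the skewed posteriors of binary and Poisson regression. In simulations with Gaussian data the three nearly coincided and were mostly conservative. Generalized responses were left open.

For such responses the mixed model band rests on a Laplace approximation, as does much of applied smoothing (Breslow and Clayton, 1993; Rue et al., 2009; Kauermann et al., 2009). Two questions arise. When is this approximation accurate enough for a statement about the whole curve? Do the resulting bands cover a fixed regression function?

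Supremum-norm coverage has been studied for Gaussian responses and regular designs by Yoo and Ghosal (2016), Yang et al. (2017) and Sniekers and van der Vaart (2020). These analyses use the explicit posterior. Outside conjugate models, Castillo (2014) obtains supremum-norm rates, and Castillo and Nickl (2014) build bands from a Bernstein–von Mises theorem in a weaker multiscale norm. Both work with wavelet or histogram priors. The closest result for spline priors is that of Shang and Cheng (2018), who approximate the posterior by a Gaussian process under a regular random design. Finite-sample bounds for the Laplace approximation in total variation are given by Spokoiny (2023) and Katsevich (2023). At best they need the squared effective dimension to be small compared with $n$, and Katsevich shows that this cannot be relaxed in general.

We show that this restriction disappears in the norm relevant to bands. For the likelihoods and priors of Section 2, the error is governed by the largest standard error at a design point, and the dimension enters the bound in no other way. Once that standard error is small, the design may have gaps, clusters and ties, and the information per observation may vary arbitrarily. Frequentist coverage of all three bands follows in canonical exponential families.

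Several ingredients are borrowed. Comparing Langevin and Ornstein–Uhlenbeck dynamics is a form of Stein's method. It was used for posterior approximations by Huggins et al. (2018) and for marginals of sparse graphical models by Cui et al. (2024). We also need a localization estimate for the linear smoother. Estimates of this type for regular designs are in Nychka (1995) and Eggermont and LaRiccia (2006), and our cut-off argument is the classical one from finite element theory (Douglas et al., 1975). The score is controlled by the variational method of Catoni (2007).

Section 2 introduces the model and the bands. Section 3 contains the approximation theorems and Section 4 the coverage results. A discussion follows in Section 5, and all proofs are in the appendix.

## 2 Penalized splines with a non-Gaussian likelihood

### 2.1 Model and prior

Fix an integer $q\ge1$. The design points $x_1,\dots,x_n\in[0,1]$ include at least $q$ distinct values. Observation $i$ contributes $\ell_i\{f(x_i)\}$ to the log-likelihood. We assume the self-concordance condition of Bach (2010).

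**(A1)** Each $\ell_i$ is three times differentiable on $\mathbb R$, with $\ell_i''<0$ and $|\ell_i'''|\le-\ell_i''$.

This covers Gaussian responses with known variances, binomial responses with the logit link, and Poisson and negative binomial responses with the log link. Numbers of trials and exposures are arbitrary.

Let $V$ be the Sobolev space $H^q[0,1]$ or a space of splines of degree $p\ge q$ with simple knots. The prior is Gaussian with precision form
$$J(g)=\sigma^{-2}\int_0^1\{g^{(q)}\}^2,\qquad g\in V,$$
and is flat on polynomials of degree less than $q$. For splines this is the prior of KKC, with $\sigma=\sigma_u$. For $H^q$ it is the integrated Brownian motion prior of Wahba (1978). We write $\Pi$ for the posterior given $\sigma$, and $\hat f$ for the maximizer of $\sum_i\ell_i\{g(x_i)\}-J(g)/2$ over $V$.

### 2.2 The working mixed model

Given a reference function $f^\circ$, define the scores $\xi_i=\ell_i'\{f^\circ(x_i)\}$ and the weights $w_i=-\ell_i''\{f^\circ(x_i)\}$. Let $\mu$ be the measure with mass $w_i$ at $x_i$. Equip $V$ with the Hilbert norm
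$$\|g\|^2=\int g^2d\mu+J(g),$$
and let $G_x\in V$ satisfy $\langle G_x,g\rangle=g(x)$ for all $g\in V$.

Replacing each $\ell_i$ by its quadratic expansion at $f^\circ(x_i)$ gives a linear mixed model. Its posterior $\Gamma$ is Gaussian with covariance $G_x(y)$ and mean
$$m=Sf^\circ+W,\qquad Sg(x)=\int G_x\,g\,d\mu,\qquad W=\sum_i\xi_iG_{x_i}.$$
If $f^\circ=\hat f$, then $m=\hat f$ and $\Gamma$ is the Laplace approximation. Put
$$s(x)=\|G_x\|,\qquad s_i=s(x_i),\qquad \bar s=\max_is_i,\qquad \mathrm{df}=\sum_iw_is_i^2\le n.$$
These are the standard errors and the usual degrees of freedom. The studentized supremum norm is $|g|_*=\sup_x|g(x)|/s(x)$.

**(A2)** Either $V=H^q[0,1]$, or $V$ is a spline space satisfying two conditions with a constant $M$. The largest knot spacing $\delta$ is at most $M$ times the smallest, and $\sigma^2\delta^{2q-1}\mu(I)\le M$ for every closed knot interval $I$.

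For equidistant designs and knots, the last condition is, up to a constant, the many-knots condition $K_q>1$ of KKC.

### 2.3 Three simultaneous bands

Fix $\alpha\in(0,1/2]$. Each band has the form $[\kappa(x)-c\,a^-(x),\ \kappa(x)+c\,a^+(x)]$, $x\in[0,1]$.

* **Band M.** Here $\kappa=\hat f$, and $a^\pm$ is the standard error of the Laplace approximation.
* **Band N.** Here $\kappa$ is the posterior mean and $a^\pm$ is the posterior standard deviation.
* **Band U.** Here $\kappa$ is the posterior median. The $a^\pm$ are its distances to the pointwise $1-\alpha/2$ and $\alpha/2$ quantiles, divided by $\Phi^{-1}(1-\alpha/2)$.

The critical value $c$ is the smallest one that gives simultaneous probability $1-\alpha$. This probability is taken under the Laplace approximation for M, and under $\Pi$ for N and U. For $q\ge2$ the volume of tube formula gives an upper bound for the critical value of M (Naiman, 1986), so our coverage statements also hold for the tube band.

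Let $c_G(\alpha)$ be the $1-\alpha$ quantile of $|F-m|_*$ for $F\sim\Gamma$. Unless stated otherwise, $C$ and $c_0$ denote large and small positive constants that depend only on $q,p,M$ and $\alpha$.

## 3 Bayesian credible bands and the mixed model band

### 3.1 A bound for latent Gaussian models

Define
$$\Lambda=\max\Big\{1,\ \sup_x\frac1{s(x)}\sum_iw_i|G_x(x_i)|\,s_i\Big\},\qquad T=\max_i\frac{|m(x_i)-f^\circ(x_i)|}{s_i}.$$

**Theorem 1** *Assume (A1). There are absolute constants $C,c_0$ such that the following holds for all data and all $t\ge\log(3n)$ with $\Lambda\bar s(T^2+t)^{1/2}\le c_0$. The posterior is proper, and there are $F\sim\Pi$ and $F_G\sim\Gamma$ on one probability space with*
$$P\big\{|F-F_G|_*>C\Lambda\bar s\,(T^2+t)\big\}\le2e^{-t}.$$
*Moreover $\hat f$ exists, $|\hat f-m|_*\le8\Lambda\bar sT^2$ and $\max_i|\hat f(x_i)-f^\circ(x_i)|\le2\bar sT$.*

The proof uses nothing about splines. It applies to any Gaussian prior on any index set with $s>0$, including additive and spatial models.

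The Cauchy–Schwarz inequality gives $\Lambda\le\max(1,\sqrt{\mathrm{df}})$. When $\bar s^2\asymp\mathrm{df}/n$ and $T=0$, this yields an error of order $\mathrm{df}\,n^{-1/2}\log n$, which is the familiar restriction on the dimension. For splines the factor $\sqrt{\mathrm{df}}$ can be removed.

### 3.2 Spline priors

For $f\in C^{q-1}[0,1]$, let
$$[f]=\sup_{x\ne y}\frac{|f^{(q-1)}(x)-f^{(q-1)}(y)|}{|x-y|^{1/2}}$$
be the Hölder seminorm of order $q-1/2$.

**Lemma 1** *Under (A2), for every design, all positive weights and every $\sigma$, we have $\Lambda\le C$ and $|Sf-f|_*\le C[f]/\sigma$.*

The weights of the Laplace approximation depend on the data. Since Lemma 1 is uniform in the weights, it applies to them directly.

**Theorem 2** *Assume (A1), suppose that $\hat f$ exists, and take $f^\circ=\hat f$. Assume (A2) for the resulting weights. Let $t\ge\log(3n)$ and $\beta=2e^{-t}$.*

*(i) If $\bar s\sqrt t\le c_0$, the posterior and its Laplace approximation can be coupled so that*
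$$P\big\{|F(x)-F_G(x)|\le C\,\bar s\,t\,s(x)\ \text{ for all }x\in[0,1]\big\}\ge1-\beta .$$

*(ii) If $\bar st+e^{-t/4}\le c_0$, put $\Delta=C(\bar st+e^{-t/4})$. Then at every $x$, each endpoint of the bands N and U has the form $\hat f(x)\pm ks(x)$, where*
$$(1-\Delta)\,c_G(\alpha+\beta)-\Delta\ \le\ k\ \le\ (1+\Delta)\,c_G(\alpha-\beta)+\Delta. \tag{1}$$

Band M has $k=c_G(\alpha)$, so (1) quantifies the agreement of the three bands. The theorem concerns the data at hand. It does not assume that the model is correct, and it holds for any plugged-in estimate of $\sigma$. Standard errors between or beyond the design points may be large.

Take an equidistant design with weights of order one, and knot spacing at most the bandwidth $h=(n\sigma^2)^{-1/(2q)}$. If $h$ and $1/(nh)$ are small, then $\bar s^2\asymp\mathrm{df}/n$, as shown in the proof of Corollary 1. With $t\asymp\log n$, the error in (i) is then of order $(\mathrm{df}/n)^{1/2}\log n$. It tends to zero whenever $\mathrm{df}=o(n/\log^2n)$.

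## 4 Frequentist coverage

### 4.1 General designs

We now let the data be generated by a fixed function $f$.

**(A3)** The $Y_i$ are independent and follow natural exponential families with densities $\exp\{y\eta-b_i(\eta)\}$, $\eta\in\mathbb R$, at $\eta=f(x_i)$. The log-likelihoods are $\ell_i(\eta)=Y_i\eta-b_i(\eta)$.

Take $f^\circ=f$. Then $w_i=b_i''\{f(x_i)\}$, and $s$, $\bar s$ and df are not random. Let
$$v=\sup_x\frac{\operatorname{var}\{W(x)\}}{s(x)^2}=\sup_x\frac{\int G_x^2\,d\mu}{\|G_x\|^2}\le1$$
be the largest ratio of sampling variance to posterior variance in the working model.

**Theorem 3** *Assume (A1)–(A3), with $\sigma$ fixed and $[f]\le L$. Let $\gamma\in(0,1/2]$ and $t=\log(3n/\gamma)+L^2/\sigma^2$, and suppose that $t^{3/2}\bar s\le c_0$. Then, with probability at least $1-\gamma$, each of the bands M, N and U is well defined and covers $f$ on $[0,1]$ once its critical value is increased by*
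$$d=\Big[C\Big\{1+\frac L\sigma+\sqrt{\log(1/\gamma)}\Big\}-(1-v)\sqrt{2\log\mathrm{df}}\Big]_+ .$$

Setting $v=1$ gives a valid correction that depends on neither $n$ nor the design. The proof shows that the critical values are at least $\sqrt{2\log\mathrm{df}}-C$. For fixed $L/\sigma$ and $\gamma$, the relative enlargement therefore vanishes as df grows.

### 4.2 Equidistant designs

For equidistant designs $v$ stays below one, so the correction eventually disappears. The smoothing parameter may then also be selected from the data.

**Corollary 1** *Let $x_i=i/n$, with Bernoulli responses and the logit link, or Poisson responses and the log link. Fix $L,\sigma_0>0$ and put $\mathcal F=\{f:[f]\le L,\ \sup|f|\le L\}$. Let $V$ be $H^q[0,1]$, or the splines of a fixed degree $p\ge q$ with at least $(n\sigma_0^2)^{1/(2q)}$ equidistant knots.*

*There is $D=D(q,p,L)$ such that, for any plugged-in, possibly data-dependent scale $\hat\sigma\in[D(\log n)^{-1/2},\sigma_0]$, each of the uncorrected bands M, N and U satisfies*
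$$\inf_{f\in\mathcal F}P_f(\text{the band covers }f\text{ on }[0,1])\to1.$$
*For $\hat\sigma=D(\log n)^{-1/2}$, their maximal widths are $O_p\{(\log n/n)^{(2q-1)/(4q)}\}$, uniformly over $\mathcal F$.*

This is the minimax supremum-norm rate for smoothness $q-1/2$ (Stone, 1982), with the correct power of the logarithm. The limit one agrees with the conservative behavior that KKC observed for Gaussian data.

## 5 Discussion

Under the conditions of Theorem 2, a single number from the fit, $\bar s$, bounds the discrepancy between the mixed model band and the full posterior bands. Band U can be appreciably asymmetric only when $\bar s\log n$ is not small. We prove nothing in that regime, which can arise at isolated binary observations or in long runs of zero counts.

Three further restrictions should be noted. The constants are not explicit, so the bounds give orders of magnitude and not numerical certificates. The prior scale is fixed or plugged in, and the hyperprior of KKC is not covered. Finally, the lower limit for $\hat\sigma$ in Corollary 1 depends on $L$, and we do not claim that an unconstrained restricted likelihood estimate respects it. Honest inference cannot in general adapt to unknown smoothness (Low, 1997).

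For additive and spatial models, Theorem 1 reduces the approximation problem to bounding $\Lambda$, which is a question about the linear smoother alone.

## Appendix. Technical details

### A.1 Proofs for Section 3

**Proof of Theorem 1**

*Step 1: reduction to finite dimension.* Put
$$\psi_i(\theta)=\ell_i\{f^\circ(x_i)\}+\xi_i\theta-\ell_i\{f^\circ(x_i)+\theta\},\qquad r_i(\theta)=\psi_i(\theta)-w_i\theta^2/2.$$
Then $\psi_i(0)=\psi_i'(0)=0$, and (A1) gives
$$w_ie^{-|\theta|}\le\psi_i''(\theta)\le w_ie^{|\theta|}. \tag{2}$$
The posterior has density proportional to $\exp[-\sum_ir_i\{F(x_i)-f^\circ(x_i)\}]$ with respect to $\Gamma$.

Let $\mathcal E$ be the span of the $G_{x_i}$, with the norm $\|\cdot\|$. Under $\Gamma$ we have $F=m+\zeta+F^\perp$. Here $\zeta$ is standard Gaussian in $\mathcal E$, and $F^\perp$ is an independent Gaussian process that vanishes at the design points. Under $\Pi$ the same decomposition holds, except that $\zeta$ has density proportional to $e^{-H}$, where
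$$H(\zeta)=\tfrac12\|\zeta\|^2+\sum_ir_i\{e_i(\zeta)\},\qquad e_i(\zeta)=m(x_i)-f^\circ(x_i)+\zeta(x_i).$$
Up to an affine function, $H$ equals $J(\zeta)/2+\sum_i\psi_i\{e_i(\zeta)\}$. Hence it is strictly convex. It suffices to couple the two laws of $\zeta$.

*Step 2: a truncated posterior.* Let $\tau=1/(4\Lambda)$. Extend $\psi_i$ from $[-\tau,\tau]$ to a $C^2$ function $\tilde\psi_i$ that is quadratic on each of the two remaining half-lines. Define $\tilde r_i$ and $\tilde H$ accordingly. By (2),
$$|\tilde r_i''(\theta)|\le2w_i\min(|\theta|,\tau),\qquad|\tilde r_i'(\theta)|\le2w_i|\theta|\min(|\theta|,\tau).$$
The Hessian of $\tilde H$ thus has eigenvalues in $[1/2,3/2]$. Let $\tilde\Pi$ be the probability measure with density proportional to $e^{-\tilde H}$. It has moments of all orders.

The gradient of $\tilde H$ is $\zeta+\mathcal N(\zeta)$, where $\mathcal N(\zeta)=\sum_i\tilde r_i'\{e_i(\zeta)\}G_{x_i}$. Put $\rho(\zeta)=T+\max_i|\zeta(x_i)|/s_i$, so that $|e_i|\le s_i\rho$. The definition of $\Lambda$ gives
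$$|\mathcal N(\zeta)|_*\le\min\big\{\rho(\zeta)/2,\ 2\Lambda\bar s\rho(\zeta)^2\big\}. \tag{3}$$

Let $(\zeta_u)_{u\in\mathbb R}$ be the stationary Langevin diffusion
$$d\zeta_u=-\{\zeta_u+\mathcal N(\zeta_u)\}\,du+\sqrt2\,dB_u$$
in $\mathcal E$. Its marginal law is $\tilde\Pi$. Variation of constants gives
$$\zeta_0=X-\int_{-\infty}^0e^u\mathcal N(\zeta_u)\,du,\qquad X=\sqrt2\int_{-\infty}^0e^u\,dB_u, \tag{4}$$
and $X$ is standard Gaussian.

Let $y<\infty$ be the $L^{2t}$ norm of $\rho(\zeta_0)$. The $L^{2t}$ norm of $\max_i|X(x_i)|/s_i$ is at most $Cn^{1/(2t)}\sqrt t\le C\sqrt t$. By (4), Minkowski's inequality, stationarity and the first bound in (3),
$$y\le T+C\sqrt t+y/2.$$
Hence $y^2\le C(T^2+t)$. By the second bound in (3), the $L^t$ norm of $|\zeta_0-X|_*$ is at most $2\Lambda\bar sy^2$. Markov's inequality yields
$$P\{|\zeta_0-X|_*>C\Lambda\bar s(T^2+t)\}\le e^{-t}. \tag{5}$$

*Step 3: removing the truncation.* Put $e_*=\max_i|e_i|\le\bar s\rho$ and $\eta=e^{-3t}$. For $c_0$ small enough,
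$$\tilde\Pi(e_*>\tau/8)\le(32\Lambda\bar sy)^{2t}\le\eta.$$
Let $\nu$ be the measure with density $e^{-H}/\int e^{-\tilde H}$. It is log-concave and agrees with $\tilde\Pi$ on $\{e_*\le\tau\}$. The complement of this set is covered by the convex sets
$$A=\{\pm e_i\ge2^k\tau,\ e_*\le2^{k+1}\tau\},\qquad i\le n,\quad k\ge0.$$

Take $A_0=\{e_*\le\tau/8\}$ and $\lambda=2^{-k}/3$. On $\lambda A+(1-\lambda)A_0$ we have
$$e_*\le\frac{2\tau}3+\frac\tau8<\tau,\qquad\pm e_i\ge\frac\tau3-\frac\tau8>\frac\tau8.$$
This set therefore has $\nu$-measure at most $\eta$. Log-concavity (Prékopa, 1973) gives $\nu(A)^\lambda(1-\eta)^{1-\lambda}\le\eta$, so $\nu(A)\le(2\eta)^{3\cdot2^k}$. Summing over all $A$,
$$\nu(e_*>\tau)\le32n\eta^3\le\eta.$$
Thus $\nu$ is finite, and its normalization is within $2\eta\le e^{-t}$ of $\tilde\Pi$ in total variation. Together with (5), this proves the coupling.

*Step 4: the mode.* The minimizer $\hat\zeta$ of $\tilde H$ satisfies $\hat\zeta=-\mathcal N(\hat\zeta)$. By (3), $\rho(\hat\zeta)\le2T$ and $|\hat\zeta|_*\le8\Lambda\bar sT^2$. Since $e_*(\hat\zeta)\le2\bar sT<\tau$, it is also a critical point of $H$, and hence its minimizer. For $g^\perp\in V$ orthogonal to $\mathcal E$, the negative penalized log-likelihood at $m+\zeta+g^\perp$ is $H(\zeta)+\|g^\perp\|^2/2$ plus a constant. Therefore $\hat f=m+\hat\zeta$. $\square$

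**Proof of Lemma 1**

For an interval $I$, define
$$E_I(g)=\int_Ig^2d\mu+\sigma^{-2}\int_I\{g^{(q)}\}^2,\qquad R(I)=\sigma^2|I|\min_\pi\int_I\pi^2d\mu,$$
where $\pi$ ranges over monic polynomials of degree $q-1$. The quantity $R(I)$ increases with $I$ and is at most $\sigma^2|I|^{2q-1}\mu(I)$.

*Step 1: a Poincaré inequality.* We claim that if $I$ is closed and $R(I)\ge1$, then
$$\sup_I|g^{(r)}|\le C\sigma|I|^{q-r-1/2}E_I(g)^{1/2},\qquad 0\le r<q,\quad g\in H^q. \tag{6}$$

Since $R(I)>0$, the interval contains at least $q$ distinct design points. Let $\pi_r$ be the monic orthogonal polynomial of degree $r$ for $\mu$ on $I$, with zeros $z_1,\dots,z_r\in I$. Multiplying it by $(y-y_0)^{q-1-r}$, for some $y_0\in I$, shows that
$$\int_I\pi_r^2\,d\mu\ge\sigma^{-2}|I|^{2r+1-2q}.$$

By Newton's formula, $g(y)-\pi_r(y)\,g[z_1,\dots,z_r,y]$ is a polynomial of degree less than $r$. Thus $\int_Ig\pi_r\,d\mu/\int_I\pi_r^2\,d\mu$ is an average of divided differences of order $r$, and it lies in the range of $g^{(r)}/r!$ on $I$. The Cauchy–Schwarz inequality gives (6) with the minimum in place of the supremum. The oscillation of $g^{(q-1)}$ on $I$ is at most $\sigma|I|^{1/2}E_I(g)^{1/2}$, and downward induction on $r$ proves (6).

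*Step 2: blocks.* For $V=H^q$ put $A=1$. For splines, choose $A\ge1$ larger than $R(I)$ for all intervals of length at most $(p+1)\delta$. By (A2), we can take $A\le C$.

Start at $u_0=0$. Let $u_j$ be the smallest $u\in(u_{j-1},1)$ with $R([u_{j-1},u])\ge A$. If there is none, put $u_j=1$ and stop. This gives finitely many blocks $I_j=[u_{j-1},u_j]$, $j\le N$. All but the last have $R(I_j)\ge A$, and the interior of every block has $R\le A$. Write $E_j=E_{I_j}$, with $E_j=0$ for indices outside $1,\dots,N$. Each atom of $\mu$ is counted in at most two blocks.

The minimizing polynomial for the interior of $I_j$ can be taken with all zeros in $I_j$. Indeed, moving a zero to the nearest point of $I_j$ does not increase $|\pi|$ there. Let $Z_j$ consist of these zeros and the endpoints of $I_j$. Then $Z_j$ has at most $q+1$ points, and $\operatorname{dist}(y,Z_j)^{2q-1}\le|I_j|\pi(y)^2$ on $I_j$. The endpoints contribute nothing to the following integral, so
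$$\sigma^2\int_{I_j}\operatorname{dist}(y,Z_j)^{2q-1}d\mu(y)\le A. \tag{7}$$

For $V=H^q$, let $Q$ be the identity. For splines, let $Q$ be a local linear projector onto $V$ (de Boor, 2001, Chapter XII). On a knot interval, $Qg$ depends only on $g$ on that interval and its $p$ neighbours on each side. It is bounded there by $C$ times the supremum of $|g|$ over those intervals.

In the spline case, all blocks but the last are longer than $(p+1)\delta$. Hence $Qg$ on $I_j$ depends only on $g$ on $I_j^+=I_{j-1}\cup I_j\cup I_{j+1}$. Taylor's formula, Markov's inequality for polynomials on each knot interval, and (A2) give
$$\sup_{I_j}|g-Qg|^2\le C\delta^{2q-1}\int_{I_j^+}\{g^{(q)}\}^2,\qquad E_j(g-Qg)\le C\sigma^{-2}\int_{I_j^+}\{g^{(q)}\}^2. \tag{8}$$
Some B-spline $B$ has $B(x)\ge1/(p+1)$, and $\|B\|^2\le C\sigma^{-2}\delta^{1-2q}$. Therefore, in the spline case,
$$s(x)\ge c_0\sigma\delta^{q-1/2}. \tag{9}$$

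*Step 3: decay.* For $j<N$, choose a smooth $\chi_j$ with values in $[0,1]$ that is zero to the left of $I_j$ and one to its right, with $|\chi_j^{(r)}|\le C|I_j|^{-r}$ for $r\le q$. Leibniz's rule and (6) give $E_i(\chi_jg)\le CE_i(g)$ for all $i$.

Let $x\in I_k$ and $k+2\le j<N$. The function $g=Q(\chi_jG_x)$ vanishes on the blocks up to $j-2$ and equals $G_x$ from block $j+2$ on. Thus $\langle G_x,g\rangle=g(x)=0$. Put $\mathcal T_j=\sum_{i\ge j}E_i(G_x)$. Using (8), we obtain
$$\tfrac12\mathcal T_{j+2}\le\sum_{|i-j|\le1}E_i(G_x)^{1/2}E_i(g)^{1/2}\le C(\mathcal T_{j-2}-\mathcal T_{j+3}).$$
Since $\mathcal T_{j+3}\le\mathcal T_{j+2}$, the tail decreases by a fixed factor every five blocks. The same argument with $1-\chi_j$ applies on the left. Hence, for some $\theta<1$ depending only on $q,p,M$,
$$E_j(G_x)^{1/2}\le C\theta^{|j-k|}s(x). \tag{10}$$

*Step 4: the bound on $\Lambda$.* Let $V_j$ consist of the $g\in V$ whose derivatives of orders $0,\dots,q-1$ vanish on $Z_j$. Its codimension is at most $q(q+1)$, and its elements satisfy $g(y)^2\le\sigma^2\operatorname{dist}(y,Z_j)^{2q-1}\|g\|^2$.

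Decompose each $G_{x_i}$ along $V_j$ and its orthogonal complement. Use (7) for the first part. For the second, use $\int g^2d\mu\le1$ for each element of an orthonormal basis. This gives
$$\sum_{x_i\in I_j}w_is_i^2\le A+q(q+1).$$
By the Cauchy–Schwarz inequality on each block and (10),
$$\sum_iw_i|G_x(x_i)|s_i\le C\sum_jE_j(G_x)^{1/2}\le Cs(x).$$

*Step 5: the bias.* Let $\tilde f\in H^q$ be the piecewise polynomial of degree $2q-1$ that matches $f,\dots,f^{(q-1)}$ at $x$ and at the points of all the $Z_j$. On each piece $I$,
$$\int_I\{\tilde f^{(q)}\}^2\le C[f]^2,\qquad|f(y)-\tilde f(y)|\le C[f]\operatorname{dist}(y,\partial I)^{q-1/2}.$$
To see this, rescale $I$ to unit length and subtract a Taylor polynomial of $f$. The coefficients of the interpolant are then at most $C[f]$, and Taylor's formula at the nearer endpoint gives the second bound.

Each block contains at most $q+1$ pieces. For $g=Q\tilde f$, the estimates (7)–(9) therefore give
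$$\int_{I_j}(f-g)^2d\mu+\sigma^{-2}\int_{I_j}\{g^{(q)}\}^2\le C[f]^2/\sigma^2,\qquad|g(x)-f(x)|\le C[f]s(x)/\sigma.$$
The reproducing property yields
$$Sf(x)-f(x)=\int G_x(f-g)\,d\mu-\sigma^{-2}\int G_x^{(q)}g^{(q)}+g(x)-f(x).$$
Apply the Cauchy–Schwarz inequality on each block and sum with (10). $\square$

The next lemma holds for any reference function.

**Lemma 2** *Assume (A1), and suppose that $P(|F-F_G|_*>\varepsilon)\le\beta$ for some $F\sim\Pi$ and $F_G\sim\Gamma$, where $\varepsilon+\beta^{1/4}\le c_0$. Then the bands N and U have $a^\pm\ge s/2$. Their endpoints have the form $m(x)\pm ks(x)$, where $k$ satisfies (1) with $\Delta=C(\varepsilon+\beta^{1/4})$.*

**Proof of Lemma 2**

Fix $x$. Let $Z$ and $Z_G$ be $F(x)$ and $F_G(x)$, centered at $m(x)$ and divided by $s(x)$. The $u$-quantile of $Z$ lies between $\Phi^{-1}(u-\beta)-\varepsilon$ and $\Phi^{-1}(u+\beta)+\varepsilon$.

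The variable $Z$ is log-concave and lies in a fixed bounded interval with probability at least $3/4$. Hence $EZ^4\le C$ (Borell, 1974), and $\{E(Z-Z_G)^2\}^{1/2}\le\varepsilon+C\beta^{1/4}$.

For both bands, $|\kappa-m|_*$ and $|a^\pm-s|_*$ are thus at most $\Delta_0=C(\varepsilon+\beta^{1/4})$. With critical value $c$, the endpoints satisfy $|k-c|\le\Delta_0(c+1)$. Posterior content $1-\alpha$ requires
$$c+\Delta_0(c+1)+\varepsilon\ge c_G(\alpha+\beta),$$
and it is guaranteed by
$$c-\Delta_0(c+1)-\varepsilon\ge c_G(\alpha-\beta).$$
Solving for $c$ proves the lemma. $\square$

**Proof of Theorem 2**

With $f^\circ=\hat f$ we have $m=\hat f$ and $T=0$. Theorem 1 and Lemma 1 give (i), and Lemma 2 gives (ii). $\square$

### A.2 Proofs for Section 4

We need a lower bound for the Gaussian critical value and a matching upper bound for the score. Note that $\mathrm{df}\ge1$, since $S$ reproduces constants. The Gaussian comparison, concentration and entropy inequalities used below are in Vershynin (2018).

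**Lemma 3** *For all positive weights, $c_G(3/4)\ge\sqrt{2\log\mathrm{df}}-C$.*

**Proof of Lemma 3**

We may assume that df is large. Let $\varrho_{ij}=G_{x_i}(x_j)/(s_is_j)$, and give index $j$ the mass $w_js_j^2$. The total mass is df, and
$$\sum_jw_js_j^2\varrho_{ij}^2=s_i^{-2}\int G_{x_i}^2\,d\mu\le1.$$
For $\epsilon=1/\log\mathrm{df}$, the indices $j$ with $|\varrho_{ij}|>\epsilon$ thus have mass at most $\epsilon^{-2}$. Greedy selection yields $k\ge\epsilon^2\mathrm{df}$ indices whose pairwise correlations are at most $\epsilon$.

By the Sudakov–Fernique inequality, the maximum of the corresponding standardized Gaussian variables has expectation at least
$$(1-\epsilon)^{1/2}\big(\sqrt{2\log k}-C\big)\ge\sqrt{2\log\mathrm{df}}-C.$$
Gaussian concentration completes the proof. $\square$

**Lemma 4** *Assume (A1) and (A3), with $f^\circ=f$. Let $\gamma\in(0,1/2]$ and $u=\{2\log(\lceil\mathrm{df}\rceil/\gamma)\}^{1/2}$. If $u^2\bar s\le1$, then $|W|_*\le(1+v)u/2+C$ with probability at least $1-\gamma$.*

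**Proof of Lemma 4**

Cut $[0,1]$ at the points where the cumulative mass $\sum_{x_i\le x}w_is_i^2$ first reaches $1,\dots,\lceil\mathrm{df}\rceil-1$. This leaves at most $\lceil\mathrm{df}\rceil$ open intervals, each of mass at most one. By continuity, it suffices to treat one such interval $I$ with error probability $e^{-u^2/2}$.

Let $V_{\rm in}$ and $V_{\rm out}$ consist of the functions in $V$ that vanish off $I$ and on $I$, respectively. They are orthogonal, and their sum has codimension at most $C$. For $H^q$, the sum contains all functions whose derivatives of order less than $q$ vanish at both endpoints of $I$. For splines, it contains all B-splines that vanish at both endpoints.

Let $P_I$ be the projection onto $V_{\rm out}^\perp$. This space contains $V_{\rm in}$ and every $G_x$ with $x\in I$. Since $G_{x_i}\perp V_{\rm in}$ for $x_i\notin I$, decomposing as in Step 4 of Lemma 1 gives
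$$\sum_iw_i\|P_IG_{x_i}\|^2\le C+\sum_{x_i\in I}w_is_i^2\le C. \tag{11}$$

Let $(\omega_i)$ be a centered Gaussian vector, independent of the data, with covariances $u\langle P_IG_{x_i},P_IG_{x_j}\rangle$. Under (A3), $\psi_i$ is the cumulant generating function of $\xi_i$. By Markov's inequality, with probability at least $1-e^{-u^2/2}$,
$$\log E_\omega\exp\sum_i\{\xi_i\omega_i-\psi_i(\omega_i)\}\le u^2/2.$$

For $g\in V_{\rm out}^\perp$, the law of $(\omega_i+g(x_i))_i$ has relative entropy at most $\|g\|^2/(2u)$ with respect to that of $(\omega_i)$. On the same event, the variational formula for relative entropy gives, for all such $g$,
$$\sum_i\xi_ig(x_i)\le\frac{u^2}2+\frac{\|g\|^2}{2u}+\sum_iE_\omega\psi_i\{g(x_i)+\omega_i\}. \tag{12}$$

Take $g=\pm uG_x/s(x)$ with $x\in I$. The left side of (12) is $\pm uW(x)/s(x)$. Each $Z_i=g(x_i)+\omega_i$ has mean and standard deviation at most $u\bar s\le1$ in absolute value. By (2) and the Cauchy–Schwarz inequality,
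$$E_\omega\psi_i(Z_i)\le\tfrac12w_iE(Z_i^2e^{|Z_i|})\le\tfrac12(1+Cu\bar s)\,w_iEZ_i^2.$$
By (11), $\sum_iw_iEZ_i^2\le u^2v+Cu$. Divide (12) by $u$ and use $u^2\bar s\le1$. $\square$

**Proof of Theorem 3**

Since $m-f=(Sf-f)+W$, Lemmas 1 and 4 show that, with probability at least $1-\gamma$,
$$|m-f|_*\le\frac{1+v}2\sqrt{2\log\mathrm{df}}+C\Big\{1+\frac L\sigma+\sqrt{\log(1/\gamma)}\Big\}. \tag{13}$$
In particular $T\le C\sqrt t$. The rest of the argument is deterministic. We show that all three bands have $a^\pm\ge s/2$ and endpoints $m\pm ks$ with
$$k\ge\sqrt{2\log\mathrm{df}}-C. \tag{14}$$

For N and U, apply Theorem 1 with a sufficiently large constant multiple of $t$ in place of $t$. Lemma 2 then holds with $\varepsilon\le C\bar st$ and $\beta^{1/4}\le c_0e^{-t}$. Thus $\Delta\sqrt t\le C$ and $\alpha+\beta\le3/4$. Since $\log\mathrm{df}\le t$, (1) and Lemma 3 give (14).

For M, Theorem 1 gives $|\hat f-m|_*\le C\bar st$. By that theorem and (2), the weights at $\hat f$ differ from those at $f$ by factors between $e^{-2\bar sT}$ and $e^{2\bar sT}$. The standard errors and the degrees of freedom therefore change by factors $1+O(\bar s\sqrt t)$. Lemma 3, applied to the weights at $\hat f$, gives (14).

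Increasing the critical value by $d$ moves each endpoint outward by at least $ds/2$. Comparing (13) with (14) proves the theorem. $\square$

**Proof of Corollary 1**

Constants may now also depend on $L$. The weights lie between two positive constants. Put $h=(n\sigma^2)^{-1/(2q)}$. Uniformly over the allowed range of $\sigma$, we have $\log(1/h)\sim(\log n)/(2q)$, and $nh$ grows at least as a power of $n$. In the spline case $\delta\le h$, so (A2) holds.

*Standard errors.* This part uses only the bounds on the weights, $\delta\le h$, and the smallness of $h$ and $1/(nh)$. If $I$ contains sufficiently many design points, a fixed fraction of them are at distance at least $c_0|I|$ from any $q-1$ given points. Hence $R(I)\asymp(|I|/h)^{2q}$. All blocks but the last have length of order $h$, and the last has length $O(h)$.

By (6), $s(x)^2\le C\sigma^2h^{2q-1}=C/(nh)$. For the reverse inequality, take a smooth bump $g$ of width of order $h$ that equals one on a large enough neighbourhood of $x$. Then $Qg(x)=1$, and $\|Qg\|^2\le Cnh$ by (8). Consequently
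$$s(x)^2\asymp(nh)^{-1},\qquad\mathrm{df}\asymp h^{-1}.$$

*The variance ratio.* Take $q$ points $y_k=x\pm kjh$, $k=1,\dots,q$, on one side of $x$ in $[0,1]$. Interpolation at these points gives
$$s(x)^2=G_x(x)\le C\sum_k|G_x(y_k)|+C\sigma(jh)^{q-1/2}J(G_x)^{1/2}.$$
By (6) and (10), $|G_x(y_k)|\le C\theta^{c_0j}s(x)^2$. For a large fixed $j$, the first term is at most $s(x)^2/2$. Hence $J(G_x)\ge c_0s(x)^2$, that is, $v\le v_0$ for a constant $v_0<1$.

*Uniformity in $\sigma$.* Let $W'$ correspond to $\sigma'$, and put $\lambda=\sigma^2/\sigma'^2$. Testing the equation
$$\int W'g\,d\mu+\sigma'^{-2}\int W'^{(q)}g^{(q)}=\sum_i\xi_ig(x_i)$$
with $g=G_x$ gives $W'-W=(1-\lambda)(W'-SW')$. Also $|SW'|_*\le\Lambda|W'|_*$. For $\lambda$ near one, therefore, $|W'|_*\le(1+C|1-\lambda|)|W|_*$. The standard errors and df change by factors $1+O(|1-\lambda|)$.

Cover the range of $\log\sigma$ by a grid of spacing $1/\log n$, and apply Lemma 4 at each grid point with $\gamma=(\log n)^{-3}$. Together with Lemma 1, this shows that, with probability tending to one uniformly over $\mathcal F$,
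$$|m-f|_*\le\frac{1+v_0}2\sqrt{2\log\mathrm{df}}+\Big\{\frac{CL}D+o(1)\Big\}\sqrt{\log n}$$
for all allowed $\sigma$ simultaneously. On this event, the deterministic argument for (14) applies at every $\sigma$, with $t\asymp\log n$. For $D$ large enough, the right side is eventually smaller than $\sqrt{2\log\mathrm{df}}-C$. This proves coverage.

*Width.* For $\|g\|\le1$ and $|x-y|\le h$, inequality (6), or the penalty itself when $q=1$, gives
$$|g(x)-g(y)|\le C(nh)^{-1/2}(|x-y|/h)^{1/2}.$$
This bounds the standard deviations of the increments under $\Gamma$. Dudley's entropy bound then yields $c_G(\alpha/2)\le C\sqrt{\log n}$, and the same holds for the weights at $\hat f$. With (1), all three widths are at most $C\{\log n/(nh)\}^{1/2}$. For $\sigma=D(\log n)^{-1/2}$ this is of order $(\log n/n)^{(2q-1)/(4q)}$. $\square$
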